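# Information Aggregation Beyond Exponential Families: Prices Are Within $n^{-2}$ of the Bayesian Posterior Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abernethy, Kutty, Lahaie and Sami showed that prices in an exponential family market follow a Bayesian posterior mean when traders are myopic and use a conjugate prior. We determine how much of this interpretation survives without the exponential family, the conjugate prior, or myopia. Suppose traders share $n$ observations from a smooth parametric model, and the expected payoffs of the securities identify the parameter. If one trader holds at least $C\log n$ observations, then in every equilibrium the limiting price is within $O(n^{-2})$ of the posterior mean given all the data. In particular, prices attain the Cramér–Rao bound. The exponent 2 is sharp. So is the logarithmic threshold: below it, some models have equilibria with error of order $n^{-1/2}$. In every model, finitely many additional moment securities remove the threshold.

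## 1 Introduction

A prediction market asks people who hold separate data to settle on a short list of prices. The natural benchmark for those prices is the forecast of a Bayesian who sees all the data. Abernethy et al. [2014] asked whether prices can be understood as posterior updating, and found a setting where they can. With exponential family data and a conjugate prior, the posterior mean is an average, and myopic traders with a common sample size compute that average as they trade.

In a general statistical model this argument is unavailable. The posterior mean is a nonlinear function of the whole sample, and there is no sufficient statistic of fixed dimension for prices to carry. Strategic traders may withhold or distort what they know. Even honest traders can agree on a price that their pooled data would refute.

We show that the Bayesian interpretation nevertheless holds in regular parametric models, to the fourth power of the statistical error. With $n$ observations, the pooled posterior mean is at distance of order $n^{-1/2}$ from the truth, and typically of order $n^{-1}$ from the pooled maximum likelihood estimate. Under mild conditions it is within $O(n^{-2})$ of *every* equilibrium price. The proof rests on a correspondence between trading and Newton's method:

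- each trader's data supply one summand of an *estimating equation* for the posterior mean;
- the public price supplies a *starting point*, from which a Newton step is additive across traders;
- the absence of profitable trades makes the price *at least as accurate as its own Newton update*.

Because the update is a contraction, the price must already be close to its fixed point.

Section 2 reduces strategic, myopic and competitive behavior to a single notion of consensus, and Section 3 constructs the Newton step. The main results follow.

- In Section 4 we prove the $O(n^{-2})$ bound for any number of parameters, securities and traders. It holds if one trader has $C\log n$ observations. It also holds for every division of the data if the market lists moment securities of degree up to seven.
- In Section 5 we prove a matching $\Omega(n^{-2})$ bound for smooth one-parameter models with real-valued data. The only models it misses lie locally inside an exponential family with at most two statistics.
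- In Section 6 we consider traders who all have little data. With one parameter and one security, the rate remains $n^{-2}$ if the expected log-likelihood has no spurious stationary point. For finite-valued data, a spurious local maximum produces an error of order $n^{-1/2}$, even when one trader has $c\log n$ observations.

Our bounds concern limiting prices and parameters away from the boundary. The lower bounds are attained by rational expectations equilibria, and by equilibria of the trading game after a suitable public message. We do not claim that the trading game reaches them without such a message.

**Related Work.** Bayesians whose posteriors are common knowledge agree [Aumann 1976], but need not agree on the pooled posterior [Geanakoplos and Polemarchakis 1982]. DeMarzo and Skiadas [1999] and Ostrovsky [2012] identified separability conditions under which prices aggregate exactly, and Chen et al. [2012] used separability to design securities. These criteria do not bound the error when they fail, and Section 5 shows that exact aggregation does fail in ordinary statistical models. For conditionally independent signals, agreement on the entire posterior over the state implies aggregation [Mossel et al. 2011; Kong and Schoenebeck 2023]. Our traders agree only on finitely many expectations. Frongillo et al. [2023] obtain accuracy from a substitutes assumption, which we do not make. Work on large auctions, such as Siga and Mihm [2021], concerns convergence to the true value.

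The closest results are those of Collina et al. [2025] and Kearns et al. [2025], who show that agreeing predictors compete with sums of functions of their separate features. Lemma 2.3 is a version of that principle, and additive certificates also appear in Ostrovsky's work. A fixed additive benchmark such as the sample mean gives an error of order $n^{-1/2}$. Our improvement comes from letting the benchmark depend on the price itself. We borrow Le Cam's one-step estimator [van der Vaart 1998, §5.7] and the idea of expanding posterior moments [Johnson 1970]. Describing long-run play by a static condition follows Mossel et al. [2020]. To our knowledge, neither efficiency of all equilibrium prices in general regular models nor a higher-order rate was previously known.

## 2 Consensus Prices

A parameter $\theta$ lies in a compact convex set $\Theta\subset\mathbf R^d$ with nonempty interior. Its prior density $\pi$ is smooth and positive on the interior. Given $\theta$, the observations $Y=(y_1,\dots,y_n)$ are independent with law $P_\theta$ and density $\exp\ell(\theta;y)$. They are divided among $N\ge2$ traders by a commonly known partition, and trader $i$ sees the part $Y_i$.

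The outcome $x$ is independent of $Y$ given $\theta$. For example, it may consist of further observations, or it may be $\theta$ itself. There are $D$ securities with integrable payoff vector $\phi(x)$. Write
$$\mu(\theta)=\mathbf E[\phi(x)\mid\theta],\qquad B=\mathbf E[\mu(\theta)\mid Y].$$
Thus $B$ is the price that a Bayesian with all the data would set.

**Definition 2.1.** A random vector $p$ is a *consensus price* if it is independent of $(\theta,x)$ given $Y$ and
$$\mathbf E[\mu(\theta)\mid p,Y_i]=p\quad\text{for every trader } i.$$
For a compact set $K$ in the interior of $\Theta$, its *error* is
$$\operatorname{err}_K(p)=\big(\mathbf E\big[|p-B|^2\,\mathbf 1\{\theta\in K\}\big]\big)^{1/2}.$$

Conditional independence gives $B=\mathbf E[\mu(\theta)\mid Y,p]$. The consensus condition is therefore equivalent to
$$\mathbf E[B-p\mid p,Y_i]=0\quad\text{for every } i.\tag{1}$$
One consensus price is $B$ itself. We ask how far away the others can be.

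### 2.1 Prediction Market

We describe a cost-function market maker by its market scoring rule [Hanson 2003],
$$S(v,x)=G(v)+\langle\nabla G(v),\phi(x)-v\rangle .$$
Prices lie in a compact convex set containing $\mu(\Theta)$, on which $G$ is smooth and strongly convex. In an exponential family market, $G$ is the conjugate of the log-partition function.

Starting from a fixed $p_0$, traders move in cyclic order forever and observe all prices. The mover in period $t$ chooses $p_t$ and earns $\beta^t(S(p_t,x)-S(p_{t-1},x))$. Here $0<\beta\le1$, and $\beta<1$ models shrinking liquidity [Dimitrov and Sami 2008]. A strategic trader maximizes the lower limit of her expected cumulative earnings. A myopic trader maximizes her expected earnings in the current period.

Before trading starts, each trader may receive a message $Z_i$. We require only that $(Z_1,\dots,Z_N)$ be independent of $(\theta,x)$ given $Y$. Messages can represent leaks, private conversations and random seeds.

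We also consider a competitive market with bounded payoffs. A *rational expectations equilibrium* consists of a price $p$, independent of $(\theta,x)$ given $Y$, and integrable demands $\delta_i(p,Y_i)$ that sum to zero. Each demand maximizes $\mathbf E[U_i(\langle\delta,\phi(x)-p\rangle)\mid p,Y_i]$, where $U_i:\mathbf R\to\mathbf R$ is concave with positive derivative. Exponential utility is an example.

The next proposition adapts arguments of Ostrovsky [2012] and Milgrom and Stokey [1982].

**Proposition 2.2.**
1. *Under myopic play, and in every Nash equilibrium of the trading game, $p_t$ converges in $L^2$ to a consensus price.*
2. *Every rational expectations equilibrium price is a consensus price.*
3. *Every consensus price arises as in (2), and also in a Nash equilibrium of the trading game with suitable messages.*

*Proof.* (1) Let $\mathcal F_t=\sigma(p_1,\dots,p_t)$, and let $q_t=\mathbf E[\mu(\theta)\mid\mathcal F_{t-1},Y_i,Z_i]$ for the mover $i$. Put
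$$g_t=\mathbf E[S(p_t,x)-S(p_{t-1},x)],\qquad o_t=\mathbf E[S(q_t,x)-S(p_{t-1},x)].$$
The partial sums of $g_t$ telescope and are bounded. Strong convexity gives $o_t\ge c\,\mathbf E|q_t-p_{t-1}|^2$. We claim that $o_t\to0$.

Under myopic play $g_t=o_t$, and the claim follows. In equilibrium, any trader can stop trading at time $t$, and the mover can instead move to $q_t$ and then stop.

Suppose $\beta=1$, and let $w_i(t)$ be trader $i$'s expected earnings through period $t$. The first deviation gives $w_i(t)\le\liminf_s w_i(s)$. So each $w_i$ has a nonnegative limit, which is finite because $\sum_iw_i(t)$ is bounded. The second deviation gives $o_t\le w_i(\infty)-w_i(t-1)\to0$.

Suppose $\beta<1$. Summing the deviation inequalities over traders gives $h_t:=\sum_{s\ge t}\beta^{s-t}g_s\ge o_t\ge0$. The sequence $h_t$ is bounded and $g_t=h_t-h_{t+1}+(1-\beta)h_{t+1}$. Hence $\sum_th_t<\infty$, which proves the claim.

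Along trader $i$'s turns, $q_t$ converges in $L^2$ to $\mathbf E[\mu(\theta)\mid\mathcal F_\infty,Y_i,Z_i]$. By the claim, so does $p_{t-1}$. The limit is thus $\mathcal F_\infty$-measurable, so it equals $p:=\mathbf E[\mu(\theta)\mid\mathcal F_\infty]$ for every $i$. Since $p$ is a function of the data and messages, the tower property shows that it is a consensus price.

(2) By Jensen's inequality, each trader's conditional expected profit is nonnegative. It is positive wherever $\mathbf E[\phi(x)\mid p,Y_i]\ne p$, since a small position then beats no trade. Profits sum to zero, so this event is null.

(3) At a consensus price, zero demand is optimal by Jensen's inequality. For the trading game, announce $p$ and let every trader always set the price to $p$. The other traders' moves reveal nothing further, so $p$ is optimal at each turn. ∎

### 2.2 Examples: Exponential Families

The following lemma explains why exponential families aggregate exactly.

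**Lemma 2.3.** *Let $p$ be a consensus price and $\Omega$ an event determined by $p$. Let $A=\sum_ia_i(p,Y_i)$, with square-integrable summands. Then*
$$\mathbf E[\langle B-p,A-p\rangle\mathbf 1_\Omega]=0\qquad\text{and}\qquad\|(p-B)\mathbf 1_\Omega\|_2\le\|(A-B)\mathbf 1_\Omega\|_2 .$$

*Proof.* By (1), $B-p$ is orthogonal to each $a_i\mathbf 1_\Omega$ and to $p\mathbf 1_\Omega$. Expanding $|(A-p)-(B-p)|^2$ gives the inequality. ∎

**Example 2.4.** The lemma does not use compactness of $\Theta$, provided second moments exist. In the conjugate model of Abernethy et al. [2014], $B$ is an affine function of $\sum_k\phi(y_k)$. Taking $A=B$ gives $p=B$.

**Example 2.5.** Take a one-parameter exponential family, any prior as above, and one security with $\mu$ strictly increasing in the natural parameter. Then $B=F(\bar T)$, where $\bar T$ is the average sufficient statistic and $F$ is continuous and strictly increasing. Let $A-p=\bar T-F^{-1}(p)$ on $\Omega=\{|F^{-1}(p)|\le k\}$. This has the same sign as $B-p$, so letting $k\to\infty$ gives $p=B$.

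Both examples are instances of separability. In general models we must work with an approximate substitute.

## 3 Newton Steps from Market Prices

**Definition 3.1.** The market is *regular* if the following hold.

- **(R1)** The function $\ell(\cdot\,;y)$ is $C^6$, and $M(y)=1+\max_{1\le j\le6}\sup_\Theta|\nabla^j\ell(\cdot\,;y)|$ satisfies $\sup_\theta\mathbf E_\theta M^k<\infty$ for every $k$.
- **(R2)** The map $\theta\mapsto P_\theta$ is injective, and the Fisher information $I(\theta)$ is positive definite on $\Theta$.
- **(R3)** The map $\mu$ is $C^4$, and $|\mu(\theta)-\mu(\theta')|\ge c|\theta-\theta'|$.

We assume regularity from now on. Conditions (R1) and (R2) are of the usual kind. On suitable compact parameter sets they cover curved exponential families, Cauchy and logistic location, logistic regression with bounded covariates, and identifiable Gaussian mixtures.

Condition (R3) says that the securities identify the parameter, and some such condition is needed. Let $\theta$ be uniform on $[-\frac12,\frac12]$, let each trader see one $\pm1$ variable with mean $\theta$, and let the only security pay $\theta^2$. Then the constant $1/12$ is a consensus price for every $n$.

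Positive constants $c,C$ may change from line to line. They depend on the model, the prior, the securities and the compact sets in use, but never on $n$, $N$, the partition or $p$. We write $R=\mathcal O(a_n)$ if $\|R\|_k\le C_ka_n$ for every finite $k$. These orders multiply, by Hölder's inequality. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$.

Condition (R1) permits differentiation under the integral sign, by integrating along segments and applying Fubini's theorem. In particular $\mathbf E_\theta\nabla\ell(\theta)=0$ and $\mathbf E_\theta\nabla^2\ell(\theta)=-I(\theta)$. The functions $I$, $V=I^{-1}$ and $J(\theta)=\mathbf E_\theta\nabla^3\ell(\theta)$ are Lipschitz.

**Lemma 3.2.** *Under (R1) and (R2), there is a bounded finite-dimensional statistic $\psi$ whose mean $\eta(\theta)=\mathbf E_\theta\psi$ is $C^4$ and satisfies $|\eta(\theta)-\eta(\theta')|\ge c|\theta-\theta'|$.*

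*Proof.* For bounded $g$, the map $\theta\mapsto\mathbf E_\theta g$ is $C^4$ with derivative $\mathbf E_\theta[g\nabla\ell^\top]$. If $g$ is the score at $\theta_0$ truncated at a high level, this derivative is invertible at $\theta_0$. The required inequality then holds for $g$ near $(\theta_0,\theta_0)$. Near a pair of distinct parameters, it holds for the indicator of an event that distinguishes them. Cover $\Theta\times\Theta$ by finitely many such neighborhoods and concatenate the statistics. ∎

Extend the inverses of $\mu$ and $\eta$ to Lipschitz maps on the ambient spaces, and project onto $\Theta$. This gives Lipschitz left inverses $r_\mu$ and $r_\eta$ with values in $\Theta$.

### 3.1 An Estimating Equation for the Posterior Mean

Let $b=\mathbf E[\theta\mid Y]$ and $u=\theta-b$, and write $\mathbf E^Y$ for the posterior expectation. Bars denote sample averages. Define
$$L_j(t)=\frac1n\sum_{k=1}^n\nabla^j\ell(t;y_k),\qquad H(t)=-L_2(t).$$

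The estimator $\hat\theta=r_\eta(\bar\psi)$ satisfies $\hat\theta-\theta=\mathcal O(n^{-1/2})$ by Hoeffding's inequality. Since $b-\hat\theta=\mathbf E^Y[\theta-\hat\theta]$, Jensen's inequality gives
$$u=\mathcal O(n^{-1/2}),\qquad\mathbf E^Y|u|^j=\mathcal O(n^{-j/2})\quad(j\ge1).\tag{2}$$
Rosenthal's inequality shows that $\bar M=\mathcal O(1)$ and that $\{\bar M>C_0\}$ is negligible for some constant $C_0$. Applying it at the true parameter, and then moving to $b$ by (2), also gives
$$L_1(b),\quad H(b)-I(b),\quad L_3(b)-J(b)\;=\;\mathcal O(n^{-1/2}).\tag{3}$$

Fix a compact set $K'$ in the interior of $\Theta$. Let $\chi$ be a smooth cutoff, compactly supported in the interior and equal to 1 near $K'$, and put $\lambda=\chi\nabla\log\pi$. Square brackets denote contraction, so that $J[W]_a=\sum_{j,k}J_{ajk}W_{jk}$. Define the following functions of $t\in\Theta$:
$$
\begin{aligned}
W&=2V-VHV,\\
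\Psi&=L_1+\frac1n\Big(\lambda+\tfrac12J[W]+\tfrac12(L_3-J)[V]\Big),\\
A&=\mu+\nabla\mu\,V\,\Psi+\frac1{2n}\nabla^2\mu[W].
\end{aligned}
$$
For fixed $t$, each is affine in $(L_1,L_2,L_3)$ with bounded deterministic coefficients. In particular, $A(t)$ is additive across observations.

**Lemma 3.3.** *On the event $\{b\in K'\}$, we have $\Psi(b)=\mathcal O(n^{-2})$ and $A(b)-B=\mathcal O(n^{-2})$.*

*Proof.* All estimates are restricted to $\{b\in K'\}$. Let $h$ be one of $1$, $u_j$, $u_ju_k$, viewed as a function of $\theta$. Integration by parts against the posterior density gives
$$\mathbf E^Y\big[\chi\nabla h+h\nabla\chi+h\lambda+n\chi hL_1(\theta)\big]=0.$$
The cutoff is locally equal to 1 unless $|u|\ge c$. By (2), replacing it by 1 costs $\mathcal O(n^{-k})$ for every $k$. With $F=L_1+\lambda/n$, we obtain
$$\mathbf E^Y[hF(\theta)]=-\tfrac1n\mathbf E^Y[\nabla h]+\mathcal O(n^{-2}).$$
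Taylor expansion, with all coefficients evaluated at $b$, gives
$$F(\theta)=F(b)+\big(\tfrac1n\nabla\lambda-H\big)u+\tfrac12L_3[u^{\otimes2}]+\tfrac16L_4[u^{\otimes3}]+O\big(\bar M|u|^4+|u|^2/n\big).$$
Let $\Sigma=\mathbf E^Yu^{\otimes2}=\mathcal O(n^{-1})$ and $\Gamma=\mathbf E^Yu^{\otimes3}=\mathcal O(n^{-3/2})$. Since $\mathbf E^Yu=0$, the three choices of $h$ yield
$$F(b)+\tfrac12L_3[\Sigma]+\tfrac16L_4[\Gamma]=\mathcal O(n^{-2}),\tag{4}$$
$$H\Sigma-\tfrac12L_3[\Gamma]=\tfrac1n\mathrm{Id}+\mathcal O(n^{-2}),\tag{5}$$
$$F(b)\otimes\Sigma-H\Gamma=\mathcal O(n^{-2}).\tag{6}$$

By (4), $F(b)=\mathcal O(n^{-1})$. Then (6) gives $H\Gamma=\mathcal O(n^{-2})$. By (3) the same holds for $I\Gamma$, and therefore $\Gamma=\mathcal O(n^{-2})$.

Equation (5) now reads $n\Sigma=V-V(H-I)\,n\Sigma+\mathcal O(n^{-1})$. Substituting this identity into itself gives
$$n\Sigma=W+\mathcal O(n^{-1})=V+\mathcal O(n^{-1/2}).$$
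Hence $L_3[n\Sigma]=J[W]+(L_3-J)[V]+\mathcal O(n^{-1})$, and (4) becomes $\Psi(b)=\mathcal O(n^{-2})$. Finally,
$$B=\mu(b)+\tfrac12\nabla^2\mu[\Sigma]+\tfrac16\nabla^3\mu[\Gamma]+\mathcal O(n^{-2})=\mu(b)+\tfrac1{2n}\nabla^2\mu[W]+\mathcal O(n^{-2}),\tag{7}$$
which proves the second assertion. ∎

### 3.2 Contraction

A price need not lie on the surface $\mu(\Theta)$, so we first convert it to a parameter. Put $\kappa=\frac12\nabla^2\mu[V]$ and define
$$\hat t(v)=r_\mu\big(v-\kappa(r_\mu(v))/n\big),\qquad\Phi(v)=A(\hat t(v)).$$
We call $\Phi(v)$ the *Newton update* of the price $v$. It has the form $\frac1n\sum_ka_n(v,y_k)$ with $|a_n(v,y)|\le CM(y)$.

**Lemma 3.4.** *There are a constant $\delta_0>0$, a negligible event $\mathcal N$ and a random variable $R_n=\mathcal O(n^{-2})$ with the following property. Outside $\mathcal N$, if $b\in K'$, then*
$$|\Phi(v)-B|\le\tfrac12|v-B|+R_n\quad\text{for all } v \text{ with } |v-B|\le\delta_0 .$$

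*Proof.* The difference between $A$ and $\mu+\nabla\mu\,VL_1$ has Lipschitz constant at most $C\bar M/n$. We also have
$$
\begin{aligned}
\mu(t)-\mu(b)&=\nabla\mu(b)(t-b)+O(|t-b|^2),\\
L_1(t)-L_1(b)&=-I(b)(t-b)-(H(b)-I(b))(t-b)+O(\bar M|t-b|^2).
\end{aligned}
$$
In $A(t)-A(b)$ the two leading terms cancel. The function $\nabla\mu\,V$ is Lipschitz, and $|L_1(t)|\le|L_1(b)|+\bar M|t-b|$. Therefore, simultaneously for all $t$,
$$|A(t)-A(b)|\le C\bar M|t-b|^2+R|t-b|,\tag{8}$$
where $R=C(|L_1(b)|+|H(b)-I(b)|+\bar M/n)=\mathcal O(n^{-1/2})$.

On $\{b\in K'\}$, equation (7) gives $B=\mu(b)+\kappa(b)/n+\mathcal O(n^{-3/2})$. Thus $r_\mu(B)=b+\mathcal O(n^{-1})$, and then $\hat t(B)=b+\mathcal O(n^{-3/2})$. Since $\hat t$ is Lipschitz uniformly in $n$,
$$|\hat t(v)-b|\le C|v-B|+\mathcal O(n^{-3/2}).$$
Combining this with (8) and Lemma 3.3 gives
$$|\Phi(v)-B|\le C\bar M|v-B|^2+CR|v-B|+\mathcal O(n^{-2}),$$
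where the last term does not depend on $v$. Take $\mathcal N=\{\bar M>C_0\}\cup\{CR>\frac14\}$ and $\delta_0=1/(4CC_0)$. ∎

## 4 Bayesian Aggregation in Regular Markets

We say that the market *lists moments* if, for some $\psi$ as in Lemma 3.2, every monomial of degree at most seven in $\eta(\theta)$ is an affine function of $\mu(\theta)$.

**Theorem 4.1.** *Consider a regular market and a compact set $K$ in the interior of $\Theta$. Let $p$ be any consensus price.*

1. *If some trader holds $m$ observations, then*
$$\operatorname{err}_K(p)\le C\,(n^{-2}+e^{-cm}).$$
*In particular, the error is $O(n^{-2})$ once $m\ge(2/c)\log n$.*
2. *If the market lists moments, then $\operatorname{err}_K(p)\le Cn^{-2}$ for every division of the data.*

*Proof.* Let $K'$ be a compact neighborhood of $K$ in the interior of $\Theta$, and apply Lemma 3.4. By (R3), we can choose $\delta\le\delta_0$ so that $\operatorname{dist}(\mu(t),\mu(K))\le4\delta$ implies $t\in K'$. Define
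$$\Omega=\{\operatorname{dist}(p,\mu(K))\le2\delta\},\qquad\mathcal D=\{|p-B|>\delta\}.$$
Enlarge $\mathcal N$ to contain $\{|B-\mu(b)|>\delta\}$ and $\{|B-\mu(\theta)|>\delta\}$, which are negligible by (2).

Outside $\mathcal N\cup\mathcal D$, the event $\theta\in K$ implies $\Omega$, and $\Omega$ implies $b\in K'$. So the contraction applies at $v=p$ on $\Omega\setminus(\mathcal N\cup\mathcal D)$. On $\mathcal D\setminus\mathcal N$ we have $|\Phi(p)-B|\le C$. On $\mathcal N$ we have $|\Phi(p)-B|\le C\bar M$, which contributes less than any power of $1/n$.

The update $\Phi(p)$ is additive across traders. With $e=\|(p-B)\mathbf 1_\Omega\|_2$, Lemma 2.3 gives
$$e\le\|(\Phi(p)-B)\mathbf 1_\Omega\|_2\le\tfrac12e+Cn^{-2}+C\Pr(\mathcal D)^{1/2}.$$
Since $p$ and $B$ are bounded, it follows that
$$\operatorname{err}_K(p)\le C\big(n^{-2}+\Pr(\mathcal D)^{1/2}\big).\tag{9}$$
It remains to bound the probability of a large mispricing.

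(1) Suppose trader 1 holds $m$ observations, with average statistic $\bar\psi_1$. Put $\xi=\mu(r_\eta(\bar\psi_1))$. Hoeffding's inequality gives $\mathbf E\exp(cm|\mu(\theta)-\xi|^2)\le C$. Now
$$p-\xi=\mathbf E[\mu(\theta)-\xi\mid p,Y_1],\qquad B-\xi=\mathbf E[\mu(\theta)-\xi\mid Y].$$
By Jensen's inequality both differences satisfy the same exponential bound. Hence $\Pr(\mathcal D)\le Ce^{-cm\delta^2/4}$.

(2) Write $\eta=\eta(\theta)$. Let $z=z(p)$ be the unique minimizer of $\mathbf E[|\eta-z|^8\mid p]$, and put
$$g=|\eta-z|^6(\eta-z).$$
The first-order condition is $\mathbf E[g\mid p]=0$. The coordinates of $g$ are polynomials of degree seven in $\eta$, with bounded coefficients determined by $p$. Since the market lists moments, consensus gives $\mathbf E[g\mid p,Y_i]=\mathbf E[g\mid p]=0$ for every $i$. Summing over traders, $\mathbf E\langle g,\bar\psi-z\rangle=0$. Therefore
$$\|\eta-z\|_8^8=\mathbf E\langle g,\eta-z\rangle=\mathbf E\langle g,\eta-\bar\psi\rangle\le\|\eta-z\|_8^7\,\|\eta-\bar\psi\|_8,$$
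and so $\|\eta-z\|_8\le Cn^{-1/2}$.

Now put $\xi=\mu(r_\eta(z))$, so that $\|\mu(\theta)-\xi\|_8\le Cn^{-1/2}$. The differences $p-\xi$ and $B-\xi$ are the conditional expectations of $\mu(\theta)-\xi$ given $p$ and given $(Y,p)$. Thus $\|p-B\|_8\le Cn^{-1/2}$, and $\Pr(\mathcal D)\le Cn^{-4}$.

In both cases (9) completes the proof. ∎

By Proposition 2.2, the theorem applies to myopic traders, to every Nash equilibrium of the trading game, and to every rational expectations equilibrium with risk-averse traders. It is uniform in the number of traders, the cost function and any messages. The trader in part (1) can estimate $\theta$ alone only to within about $(\log n)^{-1/2}$. Her role is to keep the price in the region where Newton's method contracts.

**Corollary 4.2.** *If $m\ge(2/c)\log n$, or if the market lists moments, then consensus prices attain the Cramér–Rao bound:*
$$n\,\mathbf E\big[(p-\mu(\theta))(p-\mu(\theta))^\top\mathbf 1\{\theta\in K\}\big]\longrightarrow\int_K\nabla\mu\,I^{-1}\nabla\mu^\top\,\pi(\theta)\,d\theta .$$

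*Proof.* Up to a negligible event, $\theta\in K$ implies $b\in K'$. Lemma 3.3 and (8) at $t=\theta$ then give
$$B=\mu(\theta)+\nabla\mu(\theta)V(\theta)L_1(\theta)+\mathcal O(n^{-1}).$$
Given $\theta$, the vector $L_1(\theta)$ has mean zero and covariance $I(\theta)/n$. Theorem 4.1 lets us replace $B$ by $p$. ∎

The securities therefore need not be efficient statistics. The sample average of $\phi$ may waste most of the information in the data, yet the price of $\phi$ is efficient.

### 4.1 Examples: Moment Securities

**Example 4.3.** Every model satisfying (R1) and (R2) admits a regular market that lists moments. Let the outcome consist of seven fresh observations $x_1,\dots,x_7$, and list the bounded payoffs
$$\psi_{j_1}(x_1)\psi_{j_2}(x_2)\cdots\psi_{j_k}(x_k),\qquad1\le k\le7.$$
Their expectations are the monomials in $\eta(\theta)$, and (R3) holds because $\eta$ is among them. If $\theta$ is eventually observed, the monomials can be listed directly. Payoffs on products of two samples were proposed by Frongillo et al. [2015] for eliciting a forecaster's confidence.

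This finite list does not depend on the prior, on $n$, or on who holds the data. Any further security with a $C^4$ expected payoff can be added to it, and is then priced to within $O(n^{-2})$ in every equilibrium.

## 5 False Consensus in Curved Models

For the rest of the paper we take $d=D=1$ and $\mu(\theta)=\theta$, which for smooth $\mu$ is a reparametrization. Primes denote derivatives in the parameter. We write $f_v(Y)$ for the likelihood at $v$, and $f(Y)=\int f_\theta(Y)\pi(\theta)\,d\theta$ for the marginal density.

To construct an inaccurate consensus, it suffices to do so on part of the probability space.

**Lemma 5.1.** *Let $\omega$ be a measure on pairs $(v,Y)$ with $v\in\Theta$, whose $Y$-marginal is at most the law of $Y$. Suppose the signed measure $(B-v)\,\omega$ has zero $(v,Y_i)$-marginal for every $i$. Then there is a consensus price $p$ such that the law of $(p,Y)$ is at least $\omega$.*

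*Proof.* Place the missing mass of $Y$ on the graph $v=B$. Draw $p$ from the resulting conditional law given $Y$, using independent randomness. The added mass contributes nothing to $B-p$, so (1) holds. ∎

We also use Prokhorov's theorem [Prokhorov 1952; see Bally and Caramellino 2016 for several dimensions]. Consider i.i.d. centered random vectors with finite nonsingular covariance. If some partial sum has a nonzero absolutely continuous component, then the normalized sums converge to their Gaussian limit in total variation.

**Theorem 5.2.** *Suppose observations have a positive Lebesgue density on an open interval, and $\ell',\ell'',\ell'''$ are $C^1$ in $y$. Suppose the functions*
$$1,\quad\ell'(v_0;\cdot),\quad\ell''(v_0;\cdot),\quad\ell'''(v_0;\cdot)$$
*are linearly independent for some $v_0$ in the interior of $K$. If $n$ is large and no trader holds more than $2n/3$ observations, then there is a consensus price with*
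$$\Pr\big(|p-B|\ge cn^{-2},\ \theta\in K\big)\ge c .$$

*Proof.* Split the traders into two groups, each holding at least $n/3$ observations. Call the two resulting parts of $Y$ *blocks*. We will find a term of order $n^{-2}$ in $B$ whose sign is a product of one sign from each block.

Let $v$ range over a compact interval $\mathcal J$ around $v_0$. Take it inside the interior of $K$ and short enough that the linear independence persists. Write $I=I(v)$, $J=J(v)$, $\varepsilon=n^{-1/2}$, and
$$\zeta_v(y)=\big(\ell'(v;y),\ \ell''(v;y)+I,\ \ell'''(v;y)-J\big).$$
Let $X^{(1)}$ and $X^{(2)}$ be $\varepsilon$ times the sums of $\zeta_v$ over the two blocks, and let $X=X^{(1)}+X^{(2)}$.

Call a block *typical* if its averages of $\ell^{(4)}(v)$, $\ell^{(5)}(v)$, $M$, and $\ell(\theta)-\ell(v)$ for every $\theta$, are within $n^{-1/4}$ of their $P_v$-expectations. Under $P_v$ this has probability tending to one, by Chebyshev's inequality on a net with mesh of order $n^{-1/4}$.

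*Step 1: expansion.* Suppose both blocks are typical, and that $X$ and $w=\sqrt nX_1+(\log\pi)'(v)$ are bounded. Put $F_j=L_j(v)+(\log\pi)^{(j)}(v)/n$ and $h=-F_2$. In the variable $s=(\theta-v)/\varepsilon$, the log posterior density relative to its value at $s=0$ is
$$-\frac{hs^2}2+\varepsilon\Big(ws+\frac{F_3s^3}6\Big)+\varepsilon^2\frac{F_4s^4}{24}+\varepsilon^3\frac{F_5s^5}{120}+O(\varepsilon^4s^6)$$
for $|s|\le\log n$.

The remaining range contributes less than any power of $1/n$. Indeed, in a fixed neighborhood of $v$ the log-likelihood has second derivative at most $-nI/2$. Outside that neighborhood, the log-likelihood ratio is at most $-cn$. This follows from typicality and the bound $\mathrm{KL}(P_v\|P_\theta)\ge c|\theta-v|^2$, a consequence of Pinsker's inequality and Lemma 3.2. Integrating gives
$$f(Y)\ge cn^{-1/2}f_v(Y).\tag{10}$$

The displayed polynomial is invariant under $(s,\varepsilon)\mapsto(-s,-\varepsilon)$. Through third order, the posterior mean of $s$ therefore contains only odd powers of $\varepsilon$. Computing the first by Gaussian moments gives
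$$nh(B-v)=w+\frac{F_3}{2h}+\varepsilon^2P(w,h,F_3,F_4,F_5)+o(\varepsilon^2)$$
for a fixed continuous function $P$. Now substitute
$$h=I-\varepsilon X_2-\varepsilon^2(\log\pi)''(v),\qquad F_3=J+\varepsilon X_3+\varepsilon^2(\log\pi)'''(v),$$
and define
$$\Lambda(X)=n^{3/2}X_1+n^{1/2}\,\frac{IX_3+JX_2}{2I^2},\qquad q_v(X)=\frac{X_2(IX_3+JX_2)}{2I^3}.$$
If $\Lambda(X)+n\big((\log\pi)'(v)+J/(2I)\big)$ is bounded, then $w\to-J/(2I)$, and every argument of $P$ has a limit depending only on $v$. Hence there is a deterministic continuous function
$$k_n(v)=n\big((\log\pi)'(v)+J/(2I)\big)+O(1)$$
such that
$$n^2I\,(B-v)=\Lambda(X)+q_v(X)+k_n(v)+o(1).\tag{11}$$
This holds uniformly over $v\in\mathcal J$ and typical blocks for which $X$ and $\Lambda(X)+k_n(v)$ stay bounded.

*Step 2: a checkerboard of signs.* Write $q_v(\cdot,\cdot)$ for the symmetric bilinear form of $q_v$. Choose $\xi=(0,1,\xi_3)$ with $q_{v_0}(\xi)=4$. Shrinking $\mathcal J$ if necessary, choose a cube $Q=\xi+[-\rho,\rho]^3$ such that $2q_v(\cdot,\cdot)\in[6,10]$ on $Q\times Q$ for all $v\in\mathcal J$. Then $Q$ and $-Q$ are disjoint.

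Put $U=\Lambda+q_v+k_n(v)/2$. For an integer $j$ and a sign $\sigma$, define the cells
$$
\begin{aligned}
\mathcal A^\sigma_{v,j}&=\{\text{typical first blocks}:\ X^{(1)}\in\sigma Q,\ \ U(X^{(1)})\in[j,j+1)\},\\
\mathcal B^\sigma_{v,j}&=\{\text{typical second blocks}:\ X^{(2)}\in\sigma Q,\ \ -U(X^{(2)})\in[j,j+1)\}.
\end{aligned}
$$
The right side of (11) equals $U(X^{(1)})+U(X^{(2)})+2q_v(X^{(1)},X^{(2)})+o(1)$. For large $n$, it follows that
$$\sigma\sigma'\,n^2I\,(B-v)\in[4,12]\qquad\text{on }\ \mathcal A^\sigma_{v,j}\times\mathcal B^{\sigma'}_{v,j}.\tag{12}$$

*Step 3: most cells are large.* By linear independence, the vectors $\partial_y\zeta_v(y)$ span $\mathbf R^3$. The map $(y_1,y_2,y_3)\mapsto\sum_k\zeta_v(y_k)$ thus has nonzero Jacobian on a nonempty open set. So Prokhorov's theorem applies to each block under $P_v$. The approximating Gaussian densities are bounded below on $\pm Q$, uniformly in $v$ and in the block sizes.

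On $\pm Q$, the function $U$ is $n^{3/2}X_1$ plus a function of $(X_2,X_3)$ of size $O(n)$. For $|j|\le\rho n^{3/2}/2$ and large $n$, the slab defining each cell therefore has volume $4\rho^2n^{-3/2}$. Its Gaussian mass is at least $2c_1n^{-3/2}$ for some $c_1>0$.

Call such a $j$ *good for $v$* if all four cells have $P_v$-probability at least $c_1n^{-3/2}$. Slabs with different $j$ are disjoint, and both the total variation error and the probability of an atypical block tend to zero. So for each $v$, only $o(n^{3/2})$ of these integers fail to be good. By bounded convergence,
$$\int_{\mathcal J}\#\{j\text{ good for }v\}\,dv\ge cn^{3/2}.$$

*Step 4: the consensus.* Let $\mathsf A^\sigma_{v,j}$ and $\mathsf B^\sigma_{v,j}$ be the $P_v$-laws of the blocks conditioned on the cells. For a small constant $\gamma>0$, set
$$\omega(dv,dY)=\frac{\gamma n^{-7/2}}{|B-v|}\sum_{j\text{ good for }v}\ \sum_{\sigma,\sigma'}\big(\mathsf A^\sigma_{v,j}\otimes\mathsf B^{\sigma'}_{v,j}\big)(dY)\,dv .$$
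By (12) and Step 3, its mass is at least $c\gamma$. Also by (12),
$$(B-v)\,\omega=\gamma n^{-7/2}\sum_{j\text{ good for }v}(\mathsf A^+_{v,j}-\mathsf A^-_{v,j})\otimes(\mathsf B^+_{v,j}-\mathsf B^-_{v,j})\,dv .$$
Integrating out either block gives zero, so every $(v,Y_i)$-marginal vanishes.

For given $(v,Y)$, at most one term of $\omega$ is nonzero. By (10) and (12), its density is at most
$$C\gamma\,n^{-7/2}\cdot n^2\cdot n^3f_v(Y)\le C\gamma\,n^2f(Y).$$
It vanishes unless $|v-B|\le Cn^{-2}$. The $Y$-marginal of $\omega$ thus has density at most $C\gamma f(Y)$, and Lemma 5.1 applies for small $\gamma$.

With probability at least $c\gamma$, the resulting price lies in $\mathcal J$ and satisfies $cn^{-2}\le|p-B|\le Cn^{-2}$. Since $\theta-B\to0$ in probability, we may also require $\theta\in K$. ∎

**Example 5.3.** For logistic location, put $\tau=\tanh((y-v)/2)$. Then $\ell',\ell'',\ell'''$ are nonzero multiples of $\tau$, $1-\tau^2$ and $\tau(1-\tau^2)$. Both Theorem 4.1 and Theorem 5.2 apply. Whenever the largest trader holds between $C\log n$ and $2n/3$ observations, the worst consensus has error of order exactly $n^{-2}$.

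The independence hypothesis fails only for special models. Suppose the four functions are dependent at every $v$. On a dense open set of parameters, the rank of $(\ell',\ell'')$ modulo constants is locally constant. There $\ell'$, taken modulo constants, solves a linear differential equation in $v$ of order at most two. It therefore stays in a fixed space of dimension at most two, and the model lies locally in an exponential family with at most two statistics. Every other model of this kind has the $n^{-2}$ defect. The dependence on higher derivatives of the likelihood is analogous to the statistical curvature of Efron [1975].

## 6 Data-limited Aggregation

We now drop both safeguards of Theorem 4.1, so that there is one security and possibly no trader with much data. The outcome is governed by the global shape of the likelihood, through
$$\Delta(\theta,v)=(\theta-v)\,\mathbf E_\theta\ell'(v)=(v-\theta)\,\partial_v\mathrm{KL}(P_\theta\|P_v).$$
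This is positive when the expected log-likelihood at $v$ slopes toward the truth.

**Theorem 6.1.**
1. *Suppose $\Delta(\theta,v)>0$ for all $\theta\ne v$. Then for every division of the data and every consensus price,*
$$\|(p-B)\mathbf 1\{p\in K\}\|_2\le Cn^{-2}.$$
2. *Suppose observations take finitely many values, and $\Delta(\theta_1,v_0)<0$ for some $\theta_1$ interior to $\Theta$ and $v_0$ interior to $K$. There is $c>0$ with the following property. If $n$ is large, one trader holds $m\le c\log n$ observations, and all others hold one each, then some consensus price satisfies*
$$\Pr\big(|p-B|\ge cn^{-1/2},\ p\in K,\ \theta\in K\big)\ge c .$$

*Proof.* (1) Here $B=b$ and $\Phi(v)-v=V(v)\Psi(v)$ on $\Theta$. Let $K'$ be a compact neighborhood of $K$ in the interior of $\Theta$. Choose $\delta\le\delta_0$ so that $K'$ contains the $\delta$-neighborhood of $K$. We work outside negligible events. If $p\in K$ and $|p-B|\le\delta$, Lemma 3.4 gives
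$$(B-p)(\Phi(p)-p)\ge\tfrac12|B-p|^2-R_n|B-p| .$$

Suppose instead that $|p-B|>\delta$. By (2) we may assume $|\theta-B|\le\delta/2$. By hypothesis and compactness, $\mathbf E_\theta\ell'(v)$ at $v=p$ has the sign of $B-p$ and is bounded away from zero. A finite net shows that $\sup_v|\Psi(v)-\mathbf E_\theta\ell'(v)|$ exceeds any fixed positive constant only on a negligible event. Hence
$$(B-p)(\Phi(p)-p)\ge c|B-p|^2 .$$

Apply the identity in Lemma 2.3 with $\Omega=\{p\in K\}$. For $e=\|(p-B)\mathbf 1_\Omega\|_2$, it gives $ce^2\le Cn^{-2}e+Cn^{-4}$, and so $e\le Cn^{-2}$.

(2) We balance frequent small errors against rare large ones. By reflection, assume $\theta_1>v_0$. Choose a compact interval $\mathcal J$ around $v_0$, interior to $K$, on which $\theta_1-v\ge c$ and $\mathbf E_{\theta_1}\ell'(v)\le-c$. Let the alphabet have $k$ letters, and put $n'=n-m$.

For a distribution $R$ with entries bounded away from zero, define a law $\mathcal U(R)$ on $n'$ observations as follows. For each of the first $k-1$ letters $y$, take $\lfloor n'R(y)+\xi_y\rfloor$ copies, where the $\xi_y$ are independent and uniform on $[-\lfloor\sqrt n\rfloor,\lfloor\sqrt n\rfloor+1)$. Fill the remaining places with the last letter, and shuffle uniformly. This law has three properties:

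- each single observation has law exactly $R$;
- the empirical distribution is always within $Cn^{-1/2}$ of $R$;
- each vector of counts has probability at most $Cn^{-(k-1)/2}$.

By Stirling's formula, $\mathcal U(R)\le CP_v^{\otimes n'}$ whenever $R-P_v=O(n^{-1/2})$.

Suppose the empirical distribution of $Y$ is within $O(n^{-1/2})$ of $P_v$, where $v\in\mathcal J\cup\{\theta_1\}$. The log posterior at $v+s/\sqrt n$, relative to its value at $v$, is $\sqrt nL_1(v)s-I(v)s^2/2+o(1)$. The tails are controlled as in Step 1 of Theorem 5.2. So (10) holds, and
$$B=v+L_1(v)/I(v)+o(n^{-1/2}).\tag{13}$$

For a large constant $T$ and $v\in\mathcal J$, define
$$\alpha_v=\frac{2T\,I(v)}{\sqrt n\,|\mathbf E_{\theta_1}\ell'(v)|},\qquad R_v^+=P_{v+T/\sqrt n},\qquad R_v^-=(1-\alpha_v)R_v^++\alpha_vP_{\theta_1}.$$
The mean of $\ell'(v)/I(v)$ under $R_v^\pm$ is $\pm T/\sqrt n+O(1/n)$. By (13), whatever the other $m$ observations are,
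$$\pm\sqrt n\,(B-v)\in[T/2,2T]\quad\text{on the support of }\mathcal U(R_v^\pm).$$
Likewise $B-v\ge c$ on the support of $\mathcal U(P_{\theta_1})$.

Let $\omega$ be supported on the grid $v\in\mathcal J\cap n^{-1/2}\mathbf Z$, with
$$\omega(\{v\},dY)=\frac{\gamma}{n|B-v|}\;P_v^{\otimes m}\otimes\Big((1-\alpha_v)\,\mathcal U(R_v^+)+\alpha_v\,\mathcal U(P_{\theta_1})+\mathcal U(R_v^-)\Big)(dY).$$
Each grid point has mass of order $\gamma n^{-1/2}$, so the total mass is at least $c\gamma$.

Multiplying by $B-v$ cancels $|B-v|$ and changes the sign of the last term. The signed measure in parentheses then has total mass zero. Its one-observation marginals also vanish, by the definition of $R_v^-$. So the marginal condition of Lemma 5.1 holds for every trader.

It remains to bound the $Y$-marginal. By (10), the terms involving $R_v^\pm$ have density at most $C\gamma n^{-1/2}f_v(Y)\le C\gamma f(Y)$. For a given $Y$, only boundedly many grid points contribute such terms.

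For the terms involving $P_{\theta_1}$, use $P_v^{\otimes m}\le C^mP_{\theta_1}^{\otimes m}$. Summed over the grid, their density is at most
$$C\gamma\,n^{-1}C^mf_{\theta_1}(Y)\le C\gamma\,n^{-1/2}C^mf(Y).$$
This is at most $C\gamma f(Y)$ if $m\le c\log n$ for small enough $c$. Lemma 5.1 applies for small $\gamma$. The terms involving $R_v^\pm$ give the stated event, since $\theta-B\to0$ in probability. ∎

Since $\mathbf E|p-\theta|^2=\mathbf E|B-\theta|^2+\mathbf E|p-B|^2$, the mean squared error in part (2) exceeds the Bayes risk by a constant factor. The logarithmic threshold in Theorem 4.1 is therefore needed even for first-order efficiency.

**Example 6.2.** Let $\Theta=[\frac14,\frac34]$ and $g(\theta)=\frac12+\frac14\sin(40\theta-20)$. Observations take the values $0,1,2$ with probabilities
$$\theta,\qquad(1-\theta)g(\theta),\qquad(1-\theta)(1-g(\theta)).$$
One security pays a dollar if a fresh observation equals 0, so $\mu(\theta)=\theta$. A direct calculation gives $\mathbf E_{5/8}\,\ell'(\tfrac12)=\frac12+\frac{15}4\sin5<0$.

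With one observation per trader, the worst consensus has error of order exactly $n^{-1/2}$ when $K$ is a neighborhood of $\frac12$. The lower bound is Theorem 6.1, and the upper bound is Lemma 2.3 applied to the sample frequency of 0.

Now add six securities, paying a dollar if the first $k$ fresh observations all equal 0, for $k=2,\dots,7$. Their expected payoffs are $\theta^k$, so the market lists moments. The same traders, with the same data, now price every security to within $O(n^{-2})$ in every equilibrium.
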